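# Error Estimates from the Squaring Test for the Arnoldi Approximation of a Matrix Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M^{1/2}b$ is too expensive to compute for reference, its Arnoldi approximation can be tested by applying the method twice and comparing the result with $Mb$. We determine what this test certifies in exact arithmetic. Let $e$ be the error and $d$ the defect observed in the test. For every Hermitian positive-definite matrix we prove that $\|e\|\le 7(\|b\|\,\|d\|)^{1/2}$, independently of the dimension, the iteration count and the condition number. The exponent $1/2$ is optimal for every iteration count $k\ge3$. In the Hermitian case, defect and error are comparable uniformly in $k$ when the condition number is at most $2$, and this fails above $2$. For non-Hermitian positive-definite matrices, even arbitrarily close to symmetric ones, the defect can vanish while the error does not. For these matrices we prove a bound with condition-dependent constants and an additional term proportional to $\|M-M^*\|$. The orders of both terms are attained.

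## 1. Introduction

A matrix $M\in\mathbb C^{n\times n}$ is called positive-definite if $\operatorname{Re}(x^*Mx)>0$ for all $x\ne0$. Such a matrix has a principal square root $M^{1/2}$ [12]. Products $M^{1/2}b$ are needed in Brownian dynamics and Gaussian sampling [1, 6]. For large $n$ they are usually approximated by the Arnoldi process, which reduces to the Lanczos process when $M$ is Hermitian.

Much is known about the error of this approximation. Saad [14] related it to polynomial interpolation. Integral representations were developed in [8, 9], and they lead to computable bounds in the Hermitian case [4, 10]. Near-optimality of the Lanczos approximation was studied in [2, 15], and Chen and Persson [5] recently found the optimal constant for a class of functions containing the square root. Adler, Hu, Pan and Xue [1] bounded the error for non-Hermitian positive-definite matrices in terms of the error in solving $Mx=b$.

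For their largest examples, with up to a million particles, the authors of [1] have no reference solution. They instead compute $y\approx M^{1/2}b$, run the Arnoldi process again to obtain $z\approx M^{1/2}y$, and report the relative size of $d=Mb-z$. We call this the *squaring test*. A similar test for the sign function is used in lattice QCD [3, 13], with empirical justification. Deadman and Higham [7] analyzed such identities for dense algorithms, using linearization to test backward stability.

Known error bounds, applied to the two runs, bound $\|d\|$ from above. A certificate requires the opposite inequality, and we know of no earlier result in that direction. There are two obstacles. The two runs apply different polynomials in $M$, so their errors might cancel. Also, the identity $X^2=M$ is satisfied by non-principal square roots.

In this work we ask what a small defect implies about $e=M^{1/2}b-y$. The answer has three parts.

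- For Hermitian positive-definite $M$, we have $\|e\|\le7(\|b\|\,\|d\|)^{1/2}$ (Theorem 1). This holds for every vector $y$ with $\|y\|^2=b^*Mb$, however it was computed, and for any number of steps in the second run. Roughly, the test certifies half of the digits it displays.
- The other half can be lost for every $k\ge3$ (Theorem 5). For Hermitian matrices and runs of equal length, $\|d\|$ and $\|M^{1/2}e\|$ agree within a factor $3$ when the condition number is at most $2$ (Theorem 2). No constant independent of $k$ works above $2$.
- For every $k\ge3$, there are real positive-definite matrices, arbitrarily close to symmetric ones, with $d=0$ and $e\ne0$ (Theorem 6). For a fixed bound on the conditioning, the error that can be hidden in this way is at most of order $\|M-M^*\|$ (Theorem 4), and this order is attained.

The main idea is that, in the Hermitian case, the Arnoldi square root has exactly the right norm and always overshoots in certain weighted averages. Together these facts limit the cancellation between the two runs.

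Section 2 defines the approximation and the test. Section 3 contains the error bounds, including one for the inverse square root. Section 4 gives examples establishing sharpness, and Section 5 concludes.

## 2. Arnoldi iterations and the squaring test

We assume exact arithmetic and use the Euclidean norm. Throughout, $M$ is positive-definite and $b\neq0$. We write $\operatorname{Re}B=(B+B^*)/2$ and
$$f(x)=x^{1/2},\qquad \mu=\lambda_{\min}(\operatorname{Re}M),\qquad \kappa=\|M\|/\mu .$$
For Hermitian $M$, $\kappa$ is the usual condition number. We use the representations
$$x^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}\frac{x}{x+t}\,dt,\qquad x^{-1/2}=\frac1\pi\int_0^\infty \frac{t^{-1/2}}{x+t}\,dt. \tag{1}$$

Given $v\ne0$, let the columns of $Q$ be an orthonormal basis of $\mathcal K_k(M,v)=\operatorname{span}\{v,\dots,M^{k-1}v\}$, and let $H=Q^*MQ$. If this space has dimension less than $k$, we replace $k$ by its dimension. The Arnoldi approximation of $\varphi(M)v$ is
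$$\operatorname{Arn}_k(\varphi;M,v)=Q\varphi(H)Q^*v .$$
It equals $p(M)v$, where $p$ has degree less than $k$ and interpolates $\varphi$, with multiplicities, at the eigenvalues $\theta_1,\dots,\theta_k$ of $H$ [14]. These *Ritz values* lie in the numerical range $W(M)$. Put
$$R(x)=\prod_{j=1}^k\Big(1-\frac x{\theta_j}\Big),\qquad \rho(t)=\frac1{R(-t)},\qquad r=R(M)v .$$
Then $r$ is the Galerkin residual for $Mx=v$. The condition $r\perp\mathcal K_k(M,v)$ determines $R$.

We abbreviate $A_k(v)=\operatorname{Arn}_k(f;M,v)$. Given an approximation $y\neq 0$ of $M^{1/2}b$ and an integer $m\ge1$, define
$$e=M^{1/2}b-y,\qquad \tilde e=M^{1/2}y-A_m(y),\qquad d=Mb-A_m(y).$$
Thus
$$d=M^{1/2}e+\tilde e. \tag{2}$$
The test in [1] takes $y=A_k(b)$ and $m=k$. Quantities belonging to the second run, which starts from $y$, carry a tilde.

The terms in (2) can cancel completely if the test is modified slightly. If the second run reused the first basis, then for $k\ge2$ it would return $QHQ^*b=Mb$, whatever the error.

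## 3. Error bounds

### 3.1. Integral representation of the error

The first lemma is known [9]; see also [1, 4, 5].

**Lemma 1.** *For $t\ge0$,*
$$\operatorname{Arn}_k\big((x+t)^{-1};M,v\big)=(M+tI)^{-1}\big(v-\rho(t)r\big). \tag{3}$$
*If $p$ interpolates $f$ at the Ritz values, then*
$$p-f=Rg,\qquad g(x)=\frac1\pi\int_0^\infty\frac{t^{1/2}\rho(t)}{x+t}\,dt. \tag{4}$$
*In particular, $M^{1/2}v-A_k(v)=-g(M)r$.*

*Proof.* The function $(1-\rho(t)R(x))/(x+t)$ is a polynomial of degree less than $k$ that interpolates $1/(x+t)$ at the Ritz values. This gives (3). Writing $x/(x+t)=1-t/(x+t)$ in (1) and interpolating under the integral gives (4). ∎

Suppose now that $M$ is Hermitian. Let $\nu_v$ be the spectral measure of $v$, so that $v^*\varphi(M)v=\int\varphi\,d\nu_v$. Then $R$ is orthogonal in $L^2(\nu_v)$ to all polynomials of lower degree. The function $g$ is positive and completely monotone, meaning $(-1)^jg^{(j)}\ge0$ for all $j$. Moreover, $xg(x)$ is increasing.

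Part (b) below uses the classical sign rule for Gauss quadrature errors [11].

**Lemma 2.** *Let $M$ be Hermitian positive-definite, and let $\tau=(\sum_j1/\theta_j)^{-1}$.*

*(a) $\|A_k(v)\|^2=v^*Mv$.*

*(b) If $h$ is completely monotone on $(0,\infty)$, then $v^*h(M)\big(M^{1/2}v-A_k(v)\big)\le0$.*

*(c) $p(x)\ge\max\{\sqrt x,\sqrt{\tau/\pi}\}$ for $0\le x\le\tau$.*

*(d) $\|M^{1/2}v-A_k(v)\|\le1.65\,\tau\,\|(M+\tfrac\tau2I)^{-1/2}v\|$.*

*Proof.* (a) We have $\|QH^{1/2}Q^*v\|^2=v^*QHQ^*v=v^*Mv$.

(b) The product $\phi=gh$ is completely monotone. Its interpolation error at the Ritz values is $c(x)R(x)$, where
$$c(x)=(-1)^k\theta_1\cdots\theta_k\,\phi[\theta_1,\dots,\theta_k,x]\ge0 .$$
By (4) and orthogonality, the quantity in (b) equals $-\int\phi R\,d\nu_v=-\int cR^2\,d\nu_v\le0$.

For (c) and (d), order the Ritz values increasingly. Then $\tau\le\theta_1$ and
$$\exp(-t/\tau)\le\rho(t)\le(1+t/\tau)^{-1}\qquad(t\ge0). \tag{5}$$

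(c) On $[0,\theta_1]$ we have $R\ge0$, so $p\ge f$. The Newton form of $p$ is
$$p(x)=\sqrt{\theta_1}-\sum_{j=1}^{k-1}\big|f[\theta_1,\dots,\theta_{j+1}]\big|\prod_{i=1}^j(\theta_i-x),$$
so $p$ is nondecreasing on that interval. Finally, (4) and (5) give
$$p(0)=g(0)\ge\frac1\pi\int_0^\infty t^{-1/2}\exp(-t/\tau)\,dt=\sqrt{\tau/\pi}.$$

(d) Let $t=\tau/2$. The upper bound in (5) gives
$$g(x)\le\frac{\tau}{\sqrt\tau+\sqrt x}\le\frac{\tau}{\sqrt{x+t}} .$$
The approximation (3) is the orthogonal projection of $(M+tI)^{-1}v$ onto $\mathcal K_k(M,v)$ in the energy inner product of $M+tI$. Hence
$$\rho(t)\,\|(M+tI)^{-1/2}r\|\le\|(M+tI)^{-1/2}v\|.$$
Combining these estimates with $1/\rho(t)\le\exp(1/2)<1.65$ proves (d). ∎

### 3.2. Hermitian matrices

By Lemma 2(a), the following theorem applies to $y=A_k(b)$ for every $k$.

**Theorem 1.** *Let $M$ be Hermitian positive-definite, let $y$ be any vector with $\|y\|^2=b^*Mb$, and let $m\ge1$. Then*
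$$\|e\|\le7\,\big(\|b\|\,\|d\|\big)^{1/2} \tag{6}$$
*and*
$$\|e\|\le\big(2\|b\|\,\|d\|\big)^{1/2}+2\|M^{-1/2}d\|. \tag{7}$$

*Proof.* The vectors $y$ and $M^{1/2}b$ have equal norms, so
$$\operatorname{Re}(b^*M^{1/2}e)=-\operatorname{Re}(y^*e)=\tfrac12\|e\|^2. \tag{8}$$
By (2) and Lemma 2(b) for the second run, every completely monotone $h$ satisfies
$$\operatorname{Re}\big(y^*h(M)d\big)\le\operatorname{Re}\big(y^*h(M)M^{1/2}e\big). \tag{9}$$
Take $h(x)=x^{-1/2}$. Since $M^{-1/2}y=b-M^{-1/2}e$, we obtain
$$\tfrac12\|e\|^2\le-\operatorname{Re}(y^*M^{-1/2}d)\le\|b\|\,\|d\|+\|e\|\,\|M^{-1/2}d\|,$$
which implies (7).

For (6), we may assume $e\ne0$. The inequality is invariant under $(b,y)\mapsto(cb,cy)$ and under $(M,y)\mapsto(c^2M,cy)$ for $c>0$. We may therefore normalize $\|b\|=\|e\|=1$, and must show that $\delta:=\|d\|\ge1/49$. From $y=M^{1/2}b-e$,
$$\|(M+tI)^{-1/2}y\|\le1+t^{-1/2}\qquad(t>0). \tag{10}$$
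We distinguish two cases according to the parameter $\tilde\tau$ of the second run.

*Case 1: $\tilde\tau\le1/36$.* Lemma 2(d) and (10) give $\|\tilde e\|\le1.65(\tilde\tau+\sqrt{2\tilde\tau})<0.44$. By (8) and (2),
$$\tfrac12=\operatorname{Re}\big(b^*(d-\tilde e)\big)\le\delta+0.44 .$$
Thus $\delta\ge0.06>1/49$.

*Case 2: $\tilde\tau>1/36$.* Let $s=1/144$, $h(x)=(x+s)^{-1/2}$ and $\psi(x)=1-\sqrt x\,h(x)$. Then $0\le\psi(x)\le\min\{1,s/(2x)\}$. Use coordinates in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$, and put
$$c_i=-\operatorname{Re}(\bar y_ie_i)=|e_i|^2-\sqrt{\lambda_i}\operatorname{Re}(\bar b_ie_i).$$
Equations (8), (9) and (10) give
$$\tfrac12=-\operatorname{Re}\big(y^*h(M)M^{1/2}e\big)+\sum_i\psi(\lambda_i)c_i\le13\delta+\sum_i\psi(\lambda_i)c_i. \tag{11}$$

If $\lambda_i>1/36$, then $\psi(\lambda_i)\le1/8$ and $\sqrt{\lambda_i}\,\psi(\lambda_i)\le1/48$. By the Cauchy–Schwarz inequality, these indices contribute at most $1/8+1/48=7/48$ to the sum.

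If $\lambda_i\le1/36$, let $q_i=\tilde p(\lambda_i)$. Lemma 2(c) gives $q_i\ge\sqrt{\lambda_i}$ and $q_i^2\ge1/(36\pi)$. Set
$$\gamma=\sqrt{\lambda_i}/q_i\in(0,1],\qquad u=\sqrt{\lambda_i}\,b_i,\qquad \Delta=d_i/q_i .$$
Since $d_i=\lambda_ib_i-q_iy_i$, we have $y_i=\gamma u-\Delta$ and $e_i=(1-\gamma)u+\Delta$. Therefore
$$c_i=-\gamma(1-\gamma)|u|^2+(1-2\gamma)\operatorname{Re}(\bar u\Delta)+|\Delta|^2\le|b_i||d_i|+36\pi|d_i|^2 .$$
These indices contribute at most $\delta+36\pi\delta^2$.

Substituting into (11) gives $17/48\le14\delta+36\pi\delta^2$. The right-hand side is increasing in $\delta$ and is less than $1/3$ at $\delta=1/49$. Hence $\delta>1/49$. ∎

**Remark 1.** In relative terms, (6) reads
$$\frac{\|e\|}{\|M^{1/2}b\|}\le7\left(\frac{\|b\|\,\|Mb\|}{b^*Mb}\cdot\frac{\|d\|}{\|Mb\|}\right)^{1/2}.$$
The right-hand side is available from the test itself, without any eigenvalue estimates. For fixed $M$ and $b$, (7) replaces $7$ by $\sqrt2+o(1)$ as $d\to0$.

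Next we show that no digits are lost as long as the polynomial of the first run stays comparable to the principal square root on the spectrum. The use of inner products weighted by $1/g$, and the bound on the variation of $g$, follow Chen and Persson [5].

**Theorem 2.** *Let $M$ be Hermitian positive-definite, $y=A_k(b)=p(M)b$ and $m=k$. Suppose that $0<u_-\le p(\lambda)/\sqrt\lambda\le u_+$ for all eigenvalues $\lambda$ of $M$. Then*
$$\Big(\frac{u_-}{\kappa u_+}\Big)^{1/2}\|M^{1/2}e\|\le\|d\|\le\big(1+\kappa^{1/2}u_+\big)\|M^{1/2}e\|. \tag{12}$$
*If $\kappa\le2$, then for every $k$ and $b$, without further assumptions,*
$$\tfrac13\|M^{1/2}e\|\le\|d\|\le3\|M^{1/2}e\|. \tag{13}$$

*Proof.* Since $p(M)$ is invertible, the Krylov spaces of $b$ and $y$ have equal dimensions. Hence $R$ and $\tilde R$ have the same degree, and their leading coefficients have the same sign. Orthogonality of $R$ to lower degrees gives $\int R\tilde R\,d\nu_b\ge0$.

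By Lemma 1,
$$M^{1/2}e=-(fgR)(M)b,\qquad \tilde e=-(p\tilde g\tilde R)(M)b .$$
With the positive weight $w=1/(pfg\tilde g)$, it follows that
$$(M^{1/2}e)^*w(M)\tilde e=\int R\tilde R\,d\nu_b\ge0 .$$
Thus $\|w(M)^{1/2}d\|\ge\|w(M)^{1/2}M^{1/2}e\|$ by (2).

Because $g$ decreases and $xg$ increases, $g$ varies by a factor of at most $\kappa$ on the spectrum, and $fg$ by a factor of at most $\kappa^{1/2}$. The same holds for $\tilde g$. Writing $1/w=(p/f)(fg)(f\tilde g)$ shows that $w(M)$ has condition number at most $\kappa u_+/u_-$. This proves the lower bound in (12).

For the upper bound, orthogonality of $\tilde R$ gives
$$\int\tilde g\tilde R^2\,d\nu_y=\int\tilde R(\tilde p-f)\,d\nu_y=\int\tilde R(p-f)\,d\nu_y .$$
By the Cauchy–Schwarz inequality, $\int\tilde g\tilde R^2\,d\nu_y\le\int(p-f)^2\tilde g^{-1}\,d\nu_y$. Equivalently,
$$\|\tilde g(M)^{-1/2}\tilde e\|\le\|\tilde g(M)^{-1/2}p(M)e\| .$$
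Hence $\|\tilde e\|\le\kappa^{1/2}u_+\|M^{1/2}e\|$, and (2) completes the proof of (12).

If $\kappa\le2$ and $x$ is an eigenvalue, then $|\theta_j-x|\le\theta_j$ for all $j$. Therefore $|R(x)|\rho(t)\le|\theta_1-x|/(\theta_1+t)$, and (4) gives
$$|p(x)-\sqrt x|\le|\sqrt{\theta_1}-\sqrt x|\le(\sqrt2-1)\sqrt x .$$
We may take $u_-=2-\sqrt2$ and $u_+=\sqrt2$ in (12), which yields (13). ∎

The inverse square root can be tested in the same way, and here the constant is exact.

**Theorem 3.** *Let $M$ be Hermitian positive-definite and let $y^*My=\|b\|^2$, as holds for $y=\operatorname{Arn}_k(x^{-1/2};M,b)$. For $m\ge1$, let $z=\operatorname{Arn}_m(x^{-1/2};M,y)$. Then*
$$\|M^{1/2}(M^{-1/2}b-y)\|^2\le2\|b\|\,\|b-Mz\|. \tag{14}$$
*The constant $2$ is optimal over all such $y$.*

*Proof.* In this proof $Q,H,r,\rho$ refer to the run started from $y$. Put $c=\frac1\pi\int_0^\infty t^{-1/2}\rho(t)\,dt$. By (1) and (3),
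$$M^{1/2}y-Mz=\frac1\pi\int_0^\infty t^{-1/2}\rho(t)\,M(M+tI)^{-1}r\,dt,\qquad (I-QQ^*)Mz=-cr .$$
The first identity gives $\|M^{1/2}y-Mz\|\le c\|r\|$. The second, together with $Q^*Mz=H^{1/2}Q^*y$, gives $\|Mz\|^2=y^*My+c^2\|r\|^2$.

Expanding $\|M^{1/2}y-Mz\|^2\le c^2\|r\|^2$ now shows that $\operatorname{Re}(y^*M^{3/2}z)\ge y^*My=\|b\|^2$. Consequently,
$$\tfrac12\|b-M^{1/2}y\|^2=\|b\|^2-\operatorname{Re}(y^*M^{1/2}b)\le\operatorname{Re}\big(y^*M^{1/2}(Mz-b)\big)\le\|b\|\,\|b-Mz\| .$$
Equality holds for $y=-M^{-1/2}b$ and $m=n$. ∎

### 3.3. Analysis for a non-Hermitian matrix

Let $\Sigma_\alpha=\{\zeta:|\arg\zeta|\le\alpha\}\cup\{0\}$. If $B$ is positive-definite and $W(B)\subset\Sigma_\alpha$ with $\alpha<\pi/2$, then
$$W(B^{-1})\subset\Sigma_\alpha,\qquad\operatorname{Re}B^{-1}\succeq\cos^2\!\alpha\,(\operatorname{Re}B)^{-1}. \tag{15}$$
Both facts follow by writing $B=(\operatorname{Re}B)^{1/2}(I+iT)(\operatorname{Re}B)^{1/2}$ with $T$ Hermitian and $\|T\|\le\tan\alpha$.

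The next lemma is an approximate version of Lemma 2(b). Its remainder is proportional to the error itself.

**Lemma 3.** *Suppose that $\mu=1$ and $\eta:=\frac12\|M-M^*\|\le1/6$. Let $e_v=M^{1/2}v-A_k(v)$. Then*
$$\operatorname{Re}(v^*M^{-j}e_v)\le5\kappa\eta\,\|v\|\,\|e_v\|\qquad(j=0,1).$$

*Proof.* We may assume $r\ne0$. Let $\alpha=\arctan\eta\le1/6$, so that $W(M)\subset\Sigma_\alpha$. Write $M=P+K$ with $P=\operatorname{Re}M$. Then
$$\operatorname{Re}(x^*M^2x)=\|Px\|^2-\|Kx\|^2,\qquad|\operatorname{Im}(x^*M^2x)|\le2\|Px\|\,\|Kx\|,$$
and $\|Kx\|\le\eta\|Px\|$. Hence $W(M^2)\subset\Sigma_{2\alpha}$.

*Step 1: a representation with a positive measure.* For a nonempty list $w=(w_1,\dots,w_N)$ of nonzero numbers in $\Sigma_\alpha$, define
$$G_w(x)=\frac1\pi\int_0^\infty\frac{t^{1/2}}{x+t}\prod_{l=1}^N(1+tw_l)^{-1}\,dt\qquad(\operatorname{Re}x>0).$$
The product equals $\mathbb E\exp(-tZ)$, where $Z=\sum_lw_lE_l\in\Sigma_\alpha$ and the $E_l$ are independent standard exponential variables. For each value of $Z$, rotate the ray of integration so that $tZ$ is positive. No pole is crossed, and we obtain
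$$G_w(x)=\int_{\Sigma_\alpha}\frac{\exp(\frac32i\arg\zeta)}{x+\zeta}\,d\omega(\zeta). \tag{16}$$
Here $\omega$ is the positive measure obtained by placing the density $\pi^{-1}t^{1/2}\exp(-t|Z|)$ on the ray $\zeta=t\bar Z/|Z|$, $t>0$, and averaging over $Z$. All integrals converge absolutely, since $\mathbb E\exp(-t\operatorname{Re}Z)=O(1/t)$ as $t\to\infty$.

For $\zeta\in\Sigma_\alpha$ we have $W(M+\zeta I)\subset\Sigma_\alpha$ and $W(M^2+\zeta M)\subset\Sigma_{2\alpha}$. Thus (15) and (16) imply
$$W(G_w(M))\subset\Sigma_{5\alpha/2},\qquad W(M^{-1}G_w(M))\subset\Sigma_{7\alpha/2}. \tag{17}$$

From now on let $w_l=1/\theta_l$, so that $g=G_w$. For the corresponding measure $\omega$, put $\Gamma=\int(1+\operatorname{Re}\zeta)^{-1}d\omega(\zeta)$. By (15) and (16),
$$\|r\|\,\|e_v\|\ge\operatorname{Re}\big(r^*g(M)r\big)\ge\cos\tfrac{5\alpha}2\,\cos^2\!\alpha\,\|r\|^2\int\frac{d\omega(\zeta)}{\kappa+\operatorname{Re}\zeta}\ge\frac{4\Gamma}{5\kappa}\|r\|^2. \tag{18}$$

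*Step 2: a sign condition.* Let $\phi_j(x)=x^{-j}G_{\bar w}(x)$. We claim that $\operatorname{Re}(r^*\phi_j(M)v)\ge0$ for $j=0,1$. Since $r\perp\mathcal K_k(M,v)$, (3) gives
$$r^*(M+tI)^{-1}v=\rho(t)\,r^*(M+tI)^{-1}r\qquad(t\ge0).$$
Subtracting this identity from its version at $t=0$ and dividing by $t$ gives
$$r^*M^{-1}(M+tI)^{-1}v=r^*\Big(M^{-1}+\frac{1-\rho(t)}tI\Big)(M+tI)^{-1}r .$$
By telescoping, $(1-\rho(t))/t=\sum_{l=1}^kw_l\prod_{i\le l}(1+tw_i)^{-1}$. Integrating both identities against $\pi^{-1}t^{1/2}\overline{\rho(t)}$ yields
$$r^*\phi_0(M)v=r^*G_{(\bar w,w)}(M)r,$$
$$r^*\phi_1(M)v=r^*M^{-1}G_{\bar w}(M)r+\sum_{l=1}^kw_l\,r^*G_{(\bar w,w_1,\dots,w_l)}(M)r .$$
By (17), every term lies in $\Sigma_{7\alpha/2}$, which is contained in the closed right half-plane. This proves the claim.

*Step 3: passing to the adjoint.* Conjugating (16) represents $G_{\bar w}$ with the same value of $\Gamma$. For $B=M$ or $M^*$ we have $\|(B+\zeta I)^{-1}\|\le(1+\operatorname{Re}\zeta)^{-1}$. The resolvent identity therefore gives
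$$\|G_{\bar w}(B)\|\le\Gamma,\qquad\|G_{\bar w}(M)-G_{\bar w}(M^*)\|\le2\eta\Gamma,\qquad\|M^{-1}-(M^*)^{-1}\|\le2\eta .$$
Hence $\|\phi_j(M)-\phi_j(M^*)\|\le4\eta\Gamma$. Since $(M^{-j}g(M))^*=\phi_j(M^*)$, Step 2 shows that
$$\operatorname{Re}(v^*M^{-j}e_v)=-\operatorname{Re}\big(r^*\phi_j(M^*)v\big)\le4\eta\Gamma\|r\|\,\|v\| .$$
The result follows from (18). ∎

**Theorem 4.** *Let $M\in\mathbb C^{n\times n}$ be positive-definite, let $k,m\ge1$, and let $y=A_k(b)$. Then*
$$\|e\|\le\big(3\kappa\|b\|\,\|d\|\big)^{1/2}+8\kappa^{5/2}\mu^{-1/2}\|M-M^*\|\,\|b\|. \tag{19}$$

*Proof.* By scaling, assume $\mu=\|b\|=1$. Put $\eta=\frac12\|M-M^*\|$, $S=M^{1/2}$ and $\sigma=4\sqrt\kappa/\pi$.

For $B=M$ or $H$ we have $\|B(B+tI)^{-1}\|\le\min\{1,\kappa/t\}$, so (1) gives $\|B^{1/2}\|\le\sigma$. Thus $\|y\|\le\sigma$ and $\|e\|\le2\sigma$. If $\kappa\eta>1/6$, the last term of (19), which is $16\kappa^{5/2}\eta$, already exceeds $2\sigma$. We may therefore assume $\kappa\eta\le1/6$.

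From (1), (15) and the resolvent identity,
$$\|S^{-1}\|\le1,\qquad\operatorname{Re}S^{-1}\succeq\tfrac{36}{37}\kappa^{-1/2}I,\qquad\|S-S^*\|\le\frac1\pi\int_0^\infty\frac{2\eta\,t^{1/2}}{(1+t)^2}\,dt=\eta .$$
Multiply (2) by $y^*M^{-1}$ and substitute $y=Sb-e$ in the term $y^*S^{-1}e$. This gives
$$e^*S^{-1}e=-y^*M^{-1}d+b^*e+b^*(S^*-S)S^{-1}e+y^*M^{-1}\tilde e .$$
Apply Lemma 3 with $j=0$ to the first run and with $j=1$ to the second. Since $\|\tilde e\|\le\|d\|+\sigma\|e\|$, we find
$$\begin{aligned}\tfrac{36}{37}\kappa^{-1/2}\|e\|^2&\le\sigma\|d\|+(5\kappa+1)\eta\|e\|+5\kappa\eta\sigma\big(\|d\|+\sigma\|e\|\big)\\&\le2\sigma\|d\|+15\kappa^2\eta\|e\| .\end{aligned}$$
Hence $\|e\|^2\le3\kappa\|d\|+16\kappa^{5/2}\eta\|e\|$, which implies (19). ∎

## 4. Examples and discussion

In this section $y=A_k(b)$ and $m=k$. In the main examples, $b$ has a small component along an eigenvector on which the Arnoldi polynomial selects the negative square root.

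### 4.1. A family of test problems

For nodes $0<\lambda_1<\dots<\lambda_k$, let $p_0$ interpolate $f$ at these nodes. Let $R_0$ and $g_0$ be the corresponding functions in (4).

**Lemma 4.** *For every $k\ge3$, the nodes can be chosen so that $p_0+f$ has a simple zero $\lambda_*>0$.*

*Let $\kappa_0>2$. For all sufficiently large odd $k$, the nodes and $\lambda_*$ can be chosen in $[1,\kappa_0)$, in such a way that $p_0(\kappa_0)\to-\infty$ as $k\to\infty$.*

*Proof.* Let $k\ge3$ be odd. For $x>\lambda_k$, (4) gives
$$\Phi(x):=1-\frac{p_0(x)}{\sqrt x}=\frac{|R_0(x)|}{x^{3/2}}\cdot xg_0(x).$$
Both factors are positive and have positive derivatives. The function $\Phi$ increases from $0$ to $\infty$, so $\Phi-2$ has a simple zero $\lambda_*$.

For even $k\ge4$, add a large node $\Lambda$ to an example with $k-1$ nodes. The interpolant changes by a fixed polynomial times $f[\lambda_1,\dots,\lambda_{k-1},\Lambda]$. This coefficient tends to zero as $\Lambda\to\infty$, so the simple zero persists.

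For the second statement, place an odd number of nodes in $[1,c]$, where $1<c<\kappa_0/2$. Then $|R_0(\kappa_0)|\ge(\kappa_0/c-1)^k$ grows exponentially. Restricting the integral in (4) to $[0,1/k]$ and using (5) gives $g_0(\kappa_0)\ge c'k^{-3/2}$, with $c'>0$ independent of $k$. Thus $\Phi(\kappa_0)\to\infty$, and $\lambda_*<\kappa_0$ for large $k$. ∎

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $\mathbf 1$ denote a vector of ones. For $a\in\mathbb R^k$, a number $\lambda>0$ distinct from the nodes, and small $\epsilon>0$, consider
$$M=\begin{pmatrix}D&\epsilon a\\0&\lambda\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1\\\epsilon\end{pmatrix}. \tag{20}$$
Put $s=\epsilon^2$ and $T=\operatorname{diag}(I_k,\epsilon)$. Then $T^{-1}b=\mathbf 1$ and
$$N:=T^{-1}MT=\begin{pmatrix}D&sa\\0&\lambda\end{pmatrix}.$$
For a run started from $Tv$, the polynomial $R$ is determined by
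$$V^{\mathsf T}\operatorname{diag}(I_k,s)\,R(N)v=0,\qquad V=[v,Nv,\dots,N^{k-1}v]. \tag{21}$$

Suppose the first $k$ entries of $v$ are nonzero. At $s=0$, the upper $k\times k$ block of $V$ is a nonsingular scaled Vandermonde matrix. The system (21) for the coefficients of $R$ is then nonsingular, with solution $R_0$, whose zeros are simple. Consequently $R$, $p$ and $g$ depend analytically on $(s,a,\lambda,v)$ near $s=0$.

This applies first to $v=\mathbf 1$. It then applies to $v=p(N)\mathbf 1$, which equals $(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k},p_0(\lambda))^{\mathsf T}$ at $s=0$. Both runs therefore use the polynomial $p_0$ at $s=0$. Since
$$T^{-1}e=(f-p)(N)\mathbf 1,\qquad T^{-1}d=\big(N-\tilde p(N)p(N)\big)\mathbf 1,$$
we obtain
$$e=\begin{pmatrix}O(\epsilon^2)\\\epsilon\big(\sqrt\lambda-p_0(\lambda)\big)+O(\epsilon^3)\end{pmatrix},\qquad d=\begin{pmatrix}\epsilon^2F(s,a,\lambda)\\\epsilon F_0(s,a,\lambda)\end{pmatrix}. \tag{22}$$
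Here $F$ and $F_0$ are analytic near $s=0$, and $F_0(0,a,\lambda)=\lambda-p_0(\lambda)^2$.

### 4.2. The Hermitian case

**Theorem 5.** *(a) For every $k\ge3$, there are a real diagonal positive-definite matrix $M$ of order $k+1$, a constant $c>0$, and vectors $b=(1,\dots,1,\epsilon)^{\mathsf T}$ such that*
$$\|e\|=c\epsilon+O(\epsilon^2),\qquad\|d\|=O(\epsilon^2)\qquad(\epsilon\to0).$$
*Given $\kappa_0>2$, one can arrange $\kappa<\kappa_0$ for all sufficiently large odd $k$.*

*(b) For every $\kappa_0>2$, the ratio $\|d\|/\|M^{1/2}e\|$ has infimum $0$ and supremum $\infty$. Both are taken over all $k$, all Hermitian positive-definite $M$ with $\kappa\le\kappa_0$, and all $b$ with $e\ne0$.*

*Proof.* Take $a=0$ and $\lambda=\lambda_*$ in (20). Then $F_0=O(s)$, and (22) proves (a) with $c=2\sqrt{\lambda_*}$. This also gives the infimum in (b).

For the supremum, take $a=0$ and $\lambda=\kappa_0$. By (22), the ratio tends to $|1+p_0(\kappa_0)/\sqrt{\kappa_0}|$ as $\epsilon\to0$. This limit is unbounded in $k$ by Lemma 4. ∎

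For an explicit instance, take $k=3$ and
$$M=\operatorname{diag}(1,4,9,36),\qquad b=(1,1,1,\epsilon)^{\mathsf T}.$$
Here $p_0(x)=(36+25x-x^2)/60$, so $p_0(36)=-6$. The error is $12\epsilon+O(\epsilon^2)$. Both runs use the wrong sign in the last component, and the defect is only $O(\epsilon^2)$.

The same analyticity argument shows that the exponent in Theorem 3 is optimal for Arnoldi approximations. Take $k=m=2$, $M=\operatorname{diag}(1,4,9)$ and $b=(1,1,\epsilon)^{\mathsf T}$. The limiting interpolant $(7-x)/6$ equals $-1/3$ at $x=9$.

### 4.3. The non-Hermitian case

**Theorem 6.** *For every $k\ge3$, there is a family of real positive-definite matrices $M_\epsilon$ of order $k+1$, converging to a diagonal positive-definite matrix as $\epsilon\to0$, with the following property. For $b=(1,\dots,1,\epsilon)^{\mathsf T}$ and all sufficiently small $\epsilon>0$,*
$$d=0,\qquad\|e\|=c\epsilon+O(\epsilon^2),\qquad\|M_\epsilon-M_\epsilon^*\|=O(\epsilon),$$
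*where $c>0$. Given $\kappa_0>2$, one can arrange $\kappa<\kappa_0$ for all sufficiently large odd $k$.*

*Proof.* We solve $F=0$ and $F_0=0$ in (22) for $(a,\lambda)$ as functions of $s$. The first step is to find how $F(0,a,\lambda_*)$ depends on $a$.

Fix $\lambda=\lambda_*$ and consider either run, with transformed starting vector $v$. The last entry of $R(N)v$ is $R_0(\lambda_*)v_{k+1}+O(s)$. By (21), its first $k$ entries are $s\xi_i+O(s^2)$. The numbers $\xi_i$ do not depend on $a$, because $N$, $V$ and $v$ do not depend on $a$ at $s=0$.

For a function $\varphi$ analytic near the spectrum, the upper right block of $\varphi(N)$ has entries $sa_i\varphi[\lambda_i,\lambda_*]$. Hence, for $i\le k$,
$$\big(\varphi(N)R(N)v\big)_i=s\Big(\varphi(\lambda_i)\xi_i+a_i\,\varphi[\lambda_i,\lambda_*]\,R_0(\lambda_*)\,v_{k+1}\Big)+O(s^2).$$
By (2) and Lemma 1,
$$T^{-1}d=-(fg)(N)R(N)\mathbf 1-\tilde g(N)\tilde R(N)p(N)\mathbf 1 .$$
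At $s=0$ we have $g=\tilde g=g_0$. Also $v_{k+1}=1$ in the first run and $v_{k+1}=-\sqrt{\lambda_*}$ in the second. Thus there are constants $\beta_i$, independent of $a$, such that
$$\begin{aligned}F_i(0,a,\lambda_*)&=\beta_i-a_iR_0(\lambda_*)\Big((fg_0)[\lambda_i,\lambda_*]-\sqrt{\lambda_*}\,g_0[\lambda_i,\lambda_*]\Big)\\&=\beta_i-a_i\,\frac{R_0(\lambda_*)\,g_0(\lambda_i)}{\sqrt{\lambda_i}+\sqrt{\lambda_*}} .\end{aligned}$$
The coefficient of $a_i$ is nonzero. Hence $F(0,a_*,\lambda_*)=0$ for some $a_*$, and $\partial F/\partial a$ is invertible there.

At the same point,
$$F_0=0,\qquad\frac{\partial F_0}{\partial a}=0,\qquad\frac{\partial F_0}{\partial\lambda}=2\sqrt{\lambda_*}\,(p_0+f)'(\lambda_*)\ne0 .$$
The Jacobian of $(F,F_0)$ with respect to $(a,\lambda)$ is therefore block triangular and invertible. The implicit function theorem gives $a(s)=a_*+O(s)$ and $\lambda(s)=\lambda_*+O(s)$ for which $d=0$.

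The resulting matrices (20) are positive-definite for small $\epsilon$. The remaining claims follow from (22) and Lemma 4, with $c=2\sqrt{\lambda_*}$. ∎

**Remark 2.** Theorem 5 shows that the exponent of $\|d\|$ in (6) and (19) cannot be increased. Theorem 6 shows the same for the exponent of $\|M-M^*\|$ in (19). In particular, no estimate $\|e\|\le\Psi(\|d\|)$ with $\Psi(0)=0$ holds for all positive-definite matrices, even if $\Psi$ may depend on $M$, $b$ and $k$.

**Remark 3.** The relative defects reported in [1, Section 4.3] are about $2\times10^{-4}$. For a Hermitian, well-conditioned matrix with $\|b\|\,\|Mb\|\approx b^*Mb$, such a defect certifies a relative error of about $2\times10^{-2}$ by (7). The actual error may be much smaller. It is comparable to the defect if the hypothesis of Theorem 2 holds with moderate constants. That hypothesis can be checked by evaluating the known polynomial $p$ on an interval containing the spectrum.

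## 5. Concluding remarks

In exact arithmetic, the squaring test is a rigorous certificate for Hermitian positive-definite matrices. It bounds the error by the square root of the defect with an absolute constant. The square root is unavoidable in general, and condition number $2$ is the exact threshold for a linear comparison that is uniform in the iteration count. For non-Hermitian positive-definite matrices the test can be passed exactly by an incorrect vector. For bounded $\kappa$, the undetected error is at most of first order in the skew-Hermitian part.

We do not claim that the constant in (6) or the powers of $\kappa$ in (19) are optimal. Determining them remains open, as does the analysis of rounding errors and of the sign-function test in [3, 13].
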